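# EXPONENTIAL GROWTH OF THE NUMBER OF LOCALLY OPTIMAL UNIVARIATE SAMPLE K-MEANS PARTITIONS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: k-means, Lloyd fixed points, number of local optima, second moment method, branching random walk.

AMS subject classification: Primary 62H30; Secondary 60K35.

## ABSTRACT

Let $N$ observations be drawn from a positive Lipschitz density on $[0,1]$, and let $k/\log N\to\infty$ and $k=o([N/\log N]^{1/3})$. We prove that the sample has $4^{k+o_p(k)}$ partitions into $k$ clusters that are fixed points of Lloyd's k-means algorithm. The constant 4 is the same for every such density. In almost all of these partitions, moving a single observation lowers the sum of squares at a fraction $1-e^{-1/2}+o(1)$ of the cutpoints. The number of partitions that no single move improves lies, with probability tending to one, between $1.003^k$ and $(4e^{-1/2}+o(1))^k$. The exact rate for this smaller class is not determined.

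## 1. INTRODUCTION

Let $x_{(1)}<\dots<x_{(N)}$ be an ordered sample from a density $f$. A partition of the sample into $k$ nonempty clusters can be locally optimal for the within-cluster sum of squares, WSS, in two standard senses.

- It is *stationary* if each observation is nearer to its own cluster mean than to any other. These are the fixed points of the algorithm of Lloyd (1982).
- It is *transfer-optimal* if WSS cannot be lowered by moving one observation and recomputing the means (Hartigan 1975; Hartigan and Wong 1979).

Almost surely, every transfer-optimal partition is stationary (see Telgarsky and Vattani 2010). We write $Z_N$ and $Z_N^*$ for the numbers of stationary and of transfer-optimal partitions.

For smooth positive $f$ and $k\to\infty$ with $k=o([N/\log N]^{1/3})$, Wong (1982) showed that all transfer-optimal partitions have cluster lengths asymptotically proportional to $f^{-1/3}$. He noted that the local optimum need not be unique, and so proved his results for all local optima at once. This paper asks how many there are.

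For a log-concave population there is only one (Trushkin 1982; Kieffer 1983). Specially constructed data sets can have exponentially many (Nielsen and Nock 2014). For noisy Gaussian mixtures in very high dimension, nearly every partition is stationary (Lederman et al. 2026). We know of no earlier determination of the growth rate for a random sample in fixed dimension.

Throughout the paper we assume that

$$f \text{ is positive and Lipschitz on } [0,1],\qquad k/\log N\to\infty,\qquad k=o([N/\log N]^{1/3}). \tag{1.1}$$

Theorem 1 states that $Z_N^{1/k}\to4$ in probability. Theorem 2 describes the typical stationary partition. It also shows that $Z_N^*$ is exponentially large, but is an exponentially small fraction of $Z_N$.

The upper bounds come from an expectation formula of Kac–Rice type, derived in Section 2. The lower bound meets two obstacles.

1. The expectation could be dominated by rare samples, because different partitions can cut the sample in the same wide gaps. Section 3 excludes this for a limiting Poisson system. It uses the second moment method known from directed polymers (Bolthausen 1989), together with an explicit inequality for the difference of two solutions.
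2. The Poisson system describes only the neighborhood of a solution that is already known to exist. Section 4 shows that the leftmost stationary partition has a neighborhood that is typical on one side, which suffices.

The two theorems are proved in Section 4, and open questions are listed in Section 5.

## 2. EXPECTED NUMBER OF STATIONARY PARTITIONS WITH GIVEN LOCAL PATTERNS

A partition into intervals is given by integers $0=a_0<a_1<\dots<a_k=N$. Cluster $j$ consists of the $x_{(i)}$ with $a_{j-1}<i\le a_j$, and has size $n_j$ and mean $z_j$. Put $t_j=(z_j+z_{j+1})/2$ for $0<j<k$, and $t_0=0$, $t_k=1$. The partition is stationary when $x_{(a_j)}<t_j<x_{(a_j+1)}$ at every cut $0<j<k$. Ties have probability zero and are ignored.

Put $h_0=z_1$ and $h_j=t_j-z_j$ for $j\ge 1$. The cell $I_j=[t_{j-1},t_j]$ is then divided by $z_j$ into pieces of lengths $h_{j-1}$ and $h_j$. We also write

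$$\nu_j=\frac1{4Nf(t_j)},\qquad (Ad)_j=d_{j-1}+2d_j+d_{j+1}.$$

The letters $c$ and $C$ denote positive constants.

Lemma 1 describes the effect of shifting each cut by a bounded number of observations. Its first part follows Wong's comparison of neighboring cells. Lemma 2 then bounds the expected number of stationary partitions having prescribed patterns of observations near their cuts.

**Lemma 1:**

Fix an integer $W$. On events of probability tending to one, the following hold uniformly over all stationary $a$, all $j$, and all integer vectors $d$ with $|d_i|\le W$ and $d_0=d_k=0$.

(i) $c/k\le h_j\le C/k$, $\;h_j/h_{j-1}\to1$, and $n_j\sim2Nf(t_j)h_j$.

(ii) The $j$th midpoint of $a+d$ is $t_j'=t_j+((Ad)_j+o(1))\nu_j$.

(iii) In $a+d$, raising the $j$th cut by one lowers WSS exactly when the observation moved lies below $t_j'+(1+o(1))\nu_j$. Lowering the cut does so exactly when the observation moved lies above $t_j'-(1+o(1))\nu_j$.

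(iv) If no such move of a cut improves $a$, then $a$ is transfer-optimal.

**Proof:**

The conditional population mean of an interval $I$ divides it in a ratio whose logarithm is at most $C_0|I|$ in absolute value, where $C_0$ depends only on $f$. Put $c_1=e^{-C_0-1}/2$.

Apply Bernstein's inequality, with a union bound over a grid of endpoints, to the intervals with $|I|\ge c_1/k$. With probability tending to one, the relative error of the count in $I$, and the error of the sample mean divided by $|I|$, are both $O((k\log N/N)^{1/2})=o(1/k)$. We may also assume that all spacings are $O(\log N/N)$. Hence

$$|\log(h_j/h_{j-1})|\le C_0|I_j|+o(1/k)\qquad\text{whenever } |I_j|\ge c_1/k .$$

The largest $h_i$ is at least $1/(2k)$, and $\sum|I_j|=1$. Induction outward from $i$ gives $h_j\ge e^{-C_0-1}h_i$ for all $j$, and (i) follows.

Passing to $a+d$ changes $z_j$ by

$$\frac{d_{j-1}h_{j-1}+d_jh_j+O(\log N/N)}{n_j+O(1)}=2(d_{j-1}+d_j+o(1))\nu_j,$$

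which gives (ii).

Moving $x$ from a cluster of size $n$ and mean $z$ to one of size $n'$ and mean $z'$ changes WSS by

$$\frac{n'}{n'+1}(x-z')^2-\frac n{n-1}(x-z)^2 .$$

Between adjacent means this changes sign once, on the side of $z$, at distance $(1+o(1))h_j/(2n_j)\sim\nu_j$ from the midpoint. This gives (iii). If the means are not adjacent, or $x$ is not between them, then $|x-z'|\ge(1+c)|x-z|$ by (i), and the move increases WSS. This gives (iv). ∎

Call a partition *balanced* if it satisfies the first bounds in (i). For a stationary partition, let $S_j(n)$ be the signed number of observations between $t_j$ and $t_j+n\nu_j$.

Choose $\epsilon_N\to0$ large enough to dominate the errors in (ii) and (iii). Call cut $j$ *clear* if no observation lies within $\epsilon_N\nu_j$ of any point $t_j+n\nu_j$ with $|n|\le4W+1$. At a clear cut, Lemma 1 gives the following equivalences for $a+d$:

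$$\begin{aligned}
\text{stationary at } j&\iff S_j((Ad)_j)=d_j,\\
\text{midpoint below the first point of cluster } j+1&\iff S_j((Ad)_j)\le d_j,\\
\text{no gain from raising cut } j&\iff S_j((Ad)_j+1)\le d_j,\\
\text{no gain from lowering cut } j&\iff S_j((Ad)_j-1)\ge d_j.
\end{aligned}\tag{2.1}$$

The *right mark* of cut $j$ is the list of values $S_j(n)$, $0\le n\le4W+1$, truncated at $W+1$. It is replaced by a symbol $*$ if an observation to the right of $t_j$ prevents the cut from being clear. The *left mark* is defined symmetrically, and the *mark* is the pair. There are finitely many possible marks.

A *Poisson walk* is a process $S(n)$, $n\in\mathbb Z$, with $S(0)=0$ and independent Poisson increments of mean $1/4$. Let $\mu$ be the law of its mark, with no mass on $*$.

**Lemma 2:**

For fixed $W$ there are laws $\mu_N\to\mu$ with the following property. Uniformly over sets $\mathcal A$ of sequences of marks, the expected number of balanced stationary partitions whose marks lie in $\mathcal A$ is at most

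$$(4+o(1))^k\,\mu_N^{\otimes(k-1)}(\mathcal A).$$

**Proof:**

At the cost of a factor $O(\sqrt N)$, replace the sample by a Poisson process of intensity $Nf$. Fix the marks. They prescribe an event $E_j$ for the points in two windows of length $O(1/N)$ at the ends of $I_j$.

Let $q_I(z;E)$ be the density at $z$ of the mean of the points in $I$, restricted to the event $E$ and to there being at least one point. Sum over the assignments of points to clusters, and use the cluster means as integration variables. Stationarity says that cluster $j$ lies in $I_j$. So the expected number is

$$\int\prod_{j=1}^k q_{I_j}(z_j;E_j)\,dz_1\cdots dz_k,$$

taken over balanced $z$.

Change variables to $z_1,t_1,\dots,t_{k-1}$, using $z_{j+1}=2t_j-z_j$. The Jacobian is $2^{k-1}$. The mean of $n$ points in $I$ has density at most $Cn/|I|$, so the last factor is at most $CN$.

We claim that, uniformly for $h=z-t^-\in[c/k,C/k]$,

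$$\int q_{[t^-,t]}(z;E)\,dt\le2\mu(E)+o(1). \tag{2.2}$$

Here $t-z$ ranges over $[c/k,C/k]$ with $t\le1$, and $\mu(E)$ is the product of the limiting probabilities of the prescribed half-marks.

To prove (2.2), put

$$\sigma^2=\tfrac23Nf(z)h^3,\qquad y=\frac N\sigma\int_{t^-}^t(x-z)f(x)\,dx .$$

Condition on the points in the windows and on the number $n$ of the other points. We may suppose that the windows contain at most $(N/k)^{1/4}$ points and that $|n/En-1|\le(N/k)^{-1/4}$. The remaining cases contribute $O(e^{-N^c})$.

The density of the mean at $z$ is the number of points times the density of $\sum(x_i-z)$ at 0. This sum has conditional mean $\sigma(y+o(1+|y|))$ and variance of order $\sigma^2$. For bounded $y$ we have $t-z\sim h$, and the variance is asymptotic to $\sigma^2$.

We use the local limit theorem in the following form (Petrov 1975, Chapter VII). If $g_n$ is the density of a standardized sum of $n$ i.i.d. variables and $\varphi$ is the normal density, then $\sup_y(1+y^2)|g_n(y)-\varphi(y)|\to0$. The convergence is uniform over summand densities on $[0,1]$ with a common bound. It gives

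$$q_{[t^-,t]}(z;E)=\frac{2Nf(z)h}{\sigma}\,(\varphi(y)\mu(E)+o(1))$$

for bounded $y$, and the bound $CNh\sigma^{-1}(1+y^2)^{-1}$ for all $y$. Since $dt=\sigma\,dy/(Nf(t)(t-z))$, dominated convergence proves (2.2).

Now integrate $t_{k-1},\dots,t_1,z_1$ in turn. For marks $\omega_1,\dots,\omega_{k-1}$ the result is at most $N^3\prod_j(4\mu(\omega_j)+\delta_N)$, for some $\delta_N\to0$ with $\delta_N\ge 1/N$. Take $\mu_N$ proportional to $4\mu+\delta_N$. By (1.1), $N^3=e^{o(k)}$, and the lemma follows. ∎

## 3. NUMBER OF SOLUTIONS OF THE LIMITING POISSON SYSTEM

In this section the $S_j$, $j\in\mathbb Z$, are independent Poisson walks. We study the equations

$$S_j((Ad)_j)=d_j. \tag{3.1}$$

Lemma 3 controls the dependence between two solutions. Lemma 4 uses it to find $4^{L-o(L)}$ nonnegative solutions in a block of length $L$. Lemma 5 is a consequence that is needed to return to the sample.

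Put $w_y(n)=\frac14P\{S(n)=y\}$ and $\kappa_y=\sum_nw_y(n)$. Then $\kappa_0=\frac14\coth\frac18$, so $\kappa_0^2<4.0418$. For $y\ne0$, Poisson summation gives $\kappa_y=\sum_{l\in\mathbb Z}(1+8\pi il)^{-|y|-1}$. Therefore

$$\kappa_{\pm1},\kappa_{\pm2}<1,\qquad |\kappa_y-1|\le4\cdot25^{-|y|-1}\quad(y\neq0). \tag{3.2}$$

Let $V(y)=\max(\kappa_y-1,0)$ and $p_y=w_y/(1+V(y))$. Define

$$Tu(x,y)=\sum_zp_y(x+2y+z)\,u(y,z).$$

The row sums and column sums of $T$ are at most one. Thus $T$ describes a Markov chain on $\mathbb Z^2$ with killing. We regard $V$ as a function of the second coordinate.

For $R\ge1$ let $\mathcal R=\{(x,y):|x-y|\le R,\ |y|\le R^2\}$, and set

$$u_0=0,\qquad u_m=1_{\mathcal R}\,\big(V+(1+V)Tu_{m-1}\big).$$

Then $1+u_m$ is the expected product of the factors $1+V$ over the first $m$ states of the chain. The product stops when the chain is killed or leaves $\mathcal R$.

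**Lemma 3:**

There is an absolute constant $C$ such that $\sum_{x,y}u_m(x,y)\le CmR$ for all $m$ and $R$.

**Proof:**

Write $u=u_m$, and let $\|\cdot\|$ denote the $\ell^2$ norm. It suffices to prove

$$\|u(\cdot,y)\|^2\le C(|y|+1)R. \tag{3.3}$$

Indeed, the recursion implies $u_m-Tu_{m-1}\le V1_{\mathcal R}(1+u_m)$. By (3.2), (3.3) and the Cauchy–Schwarz inequality, the right side has sum $O(R)$.

Part I derives smoothing inequalities for $T$. Part II bounds their total cost by a norm on the line $y=0$. Parts III and IV bound that norm in turn, and part V compares the constants.

**[I]** Put $v=Tu$ and

$$G=\|v(\cdot,0)\|^2,\qquad D_y=\|u(y,\cdot)\|^2-\|v(\cdot,y)\|^2,\qquad D=\sum_yD_y=\|u\|^2-\|v\|^2 .$$

Both $u$ and $v$ are nonnegative and invariant under $(x,y)\mapsto(-x,-y)$.

Let $\beta=1/(4\sinh^2\frac18)=15.9169\ldots$ and $s(\theta)=\beta|1-e^{i\theta}|^2$. The characteristic function of a geometric law with ratio $e^{-1/4}$ has squared modulus $1/(1+s)$. For $y\ge1$, the series $\sum_n n^y\zeta^n$ equals a polynomial with nonnegative coefficients (the Eulerian numbers) divided by $(1-\zeta)^{y+1}$. Consequently

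$$\hat p_0=(1+s)^{-1},\qquad |\hat p_y|^2\le(1+s)^{-|y|-1}.$$

Write $\nabla$ for the forward difference, and integrate with respect to $d\theta/2\pi$. Parseval's identity gives

$$D_0=\int(2s+s^2)\,|\hat v(\theta,0)|^2,\qquad \|\nabla u(y,\cdot)\|^2\le4.1\,D_y . \tag{3.4}$$

The second bound uses $s/(1+s)\ge|1-e^{i\theta}|^2/4.1$.

Let $\Lambda$ be convolution with the two-sided geometric law of ratio $0.7$. Its inverse has symbol $1+\frac{70}9|1-e^{i\theta}|^2\le1+s/2$. Since $(1+s)^{z+1}-1\ge(z+1)s(1+s/2)$ for $z\ge1$, we also get

$$D_z\ge\beta(z+1)\,\langle\nabla v(\cdot,z),\Lambda^{-1}\nabla v(\cdot,z)\rangle\qquad(z\ge1). \tag{3.5}$$

Finally, direct summation gives

$$\langle1_{[0,y)},\Lambda1_{[0,y)}\rangle=\rho(y):=y-\tfrac{140}{51}(1-0.7^y).$$

**[II]** Since $u_m$ increases with $m$, we have $u\le V1_{\mathcal R}+(1+V)v$. Let $\bar v=\kappa_0v$ on the line $y=0$, and $\bar v=v$ elsewhere. Put $\eta=V1_{\mathcal R}+Vu1_{\{y\ne0\}}$. Then

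$$u\le\bar v+\eta,\qquad u^2\le\bar v^2+2u\eta . \tag{3.6}$$

Put $M^2=G+D$. By (3.4) and (3.6),

$$\|u(\cdot,y)\|\le\kappa_0\sqrt G+\sqrt{4.1|y|D}+C\sqrt R\le\sqrt{4.1(|y|+1)}\,M+C\sqrt R .$$

So (3.3) holds if $M\le C_1\sqrt R$ for an absolute constant $C_1$. Suppose instead that $M>C_1\sqrt R$, with $C_1$ large. We derive a contradiction.

We now have $\|u(\cdot,y)\|^2\le5(|y|+1)M^2$. By (3.2),

$$2\langle u,\eta\rangle\le10^{-3}M^2,\qquad\|\eta\|\le10^{-4}M.$$

Summing (3.6) gives $D\le(\kappa_0^2-1)G+10^{-3}M^2$. Hence

$$D\le3.05\,G,\qquad2\langle u,\eta\rangle\le0.005\,G,\qquad\|\eta\|\le0.00021\sqrt G. \tag{3.7}$$

Put $\phi(y)=v(0,y)$ for $y\ge1$, and $H=\kappa_0\sup_xv(x,0)$. Summing (3.6) over the line $x=0$ gives

$$G+D_0\le2\|\phi\|^2+H^2+0.005\,G. \tag{3.8}$$

**[III]** For $y\ge1$ let $K(y,z)=p_y(2y+z)\le w_y(2y+z)$. Its row sums are at most one, and its entries are at most $1/(4e)<0.092$.

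We use the classical Lagrange expansion

$$\sum_{y\ge0}\frac{(t+y/2)^y}{y!}\,(\tau e^{-\tau/2})^y=\frac{e^{t\tau}}{1-\tau/2}\qquad(t\ge0,\ 0\le\tau<2).$$

Take $t=z/4$. Evaluate the identity and its derivative at $\tau=1$. Evaluate it also at $\tau=9/16$, for which $\tau e^{(1-\tau)/2}>0.7$. For $z\ge0$ this gives

$$\sum_{y\ge1}w_y(2y+z)=\frac12-\frac14e^{-z/4},\qquad\sum_{y\ge1}y\,w_y(2y+z)=\frac z4+1,$$

$$b(z):=\sum_{y\ge1}\rho(y)\,w_y(2y+z)\le\frac{z+1}4-0.6225+0.9549\,e^{-7z/64}.$$

For negative arguments, the inequality $1-t\le e^{-t}$ gives $w_y(2y-z)\le e^{-z/4}w_y(2y)$. Also $w_y(2y)\le w_1(2)<0.076$. There are three consequences.

(a) The matrix $\bar K(y,z)=K(y,z)+K(y,-z)$, for $y,z\ge1$, has row sums at most $1$, column sums at most $1/2$, and entries at most $0.152$. Its norm is therefore at most $2^{-1/2}$ on $\ell^2$, at most $1/2$ on $\ell^1$, and at most $0.276$ from $\ell^1$ to $\ell^2$.

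(b) The vector $K_0=K(\cdot,0)$ has $\ell^1$ norm at most $1/4$, and $\|K_0\|\le0.138$. By (a),

$$\sum_{i\ge0}\|\bar K^iK_0\|\le0.138+0.276\cdot\tfrac14\cdot2=0.276 .$$

(c) For $z=1,2,3$, the ratio $b(z)/(z+1)$ exceeds $1/4$ by at most $0.117$, $0.049$ and $0.017$, respectively. For $z\ge4$ it is at most $1/4$. For $z\le-1$ we have $b(z)\le e^{-1/4}b(0)<1/2$. Therefore

$$\sup_y\sum_{z\ne0}K(y,z)\frac{b(z)}{|z|+1}\le\frac14+0.092\cdot0.183<0.267 .$$

**[IV]** Define $\chi(y)=\sum_{z\ne0}K(y,z)\,(v(y,z)-v(0,z))$. Since $\phi(y)=\sum_zK(y,z)u(y,z)$, (3.6) gives

$$\phi\le\bar K\phi+\chi_++HK_0+\eta',\qquad\|\eta'\|\le\|\eta\|. \tag{3.9}$$

To bound $\chi_+$, take $g\ge0$ with $\|g\|=1$. For $z\ge1$ put

$$J_z=\sum_yg(y)K(y,z)1_{[0,y)},\qquad J_{-z}=\sum_yg(y)K(y,-z)1_{[-y,0)} .$$

By the symmetry of $v$,

$$\langle g,\chi\rangle=\sum_{z\ge1}\langle J_z-J_{-z},\nabla v(\cdot,z)\rangle.$$

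We have $\langle J_z,\Lambda J_{-z}\rangle\ge0$. For either sign of $z$, the triangle and Cauchy–Schwarz inequalities give

$$\langle J_z,\Lambda J_z\rangle\le\Big(\sum_yg(y)K(y,z)\sqrt{\rho(y)}\Big)^2\le b(z)\sum_yg(y)^2K(y,z).$$

Now $\sum_{z\ge1}D_z=(D-D_0)/2$. So (3.5) and (c) give

$$\|\chi_+\|^2\le\frac{0.267}{\beta}\cdot\frac{D-D_0}2 .$$

Iterate (3.9), and use (a), (b), (3.7) and $(2+\sqrt2)^2\cdot0.267/\beta<0.196$. This gives

$$\sqrt2\,\|\phi\|\le\sqrt{0.196\,(D-D_0)}+0.391\,H+0.0011\sqrt G .$$

The first two terms total at most $1.57\sqrt G$, because $H\le\kappa_0\sqrt G$. Using $(p+q)^2\le\frac54p^2+5q^2$, we obtain

$$2\|\phi\|^2\le0.245\,(D-D_0)+0.765\,H^2+0.004\,G. \tag{3.10}$$

**[V]** Inequalities (3.7), (3.8) and (3.10) imply

$$0.243\,G+1.245\,D_0\le1.765\,H^2. \tag{3.11}$$

On the other hand, (3.4) and the Cauchy–Schwarz inequality give

$$H^2\le\kappa_0^2\,(0.19\,G+D_0)\int\frac1{(s+0.1)(s+1.9)} .$$

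Since $\int(s+t)^{-1}=(t^2+4\beta t)^{-1/2}$, partial fractions show that the integral is less than $0.1703$. Thus

$$1.765\,H^2\le0.232\,G+1.217\,D_0 .$$

With (3.11) this forces $G=0$. Then $M=0$ by (3.7), which is the required contradiction. ∎

Let $Y_L$ be the number of integer sequences $d\ge0$ that vanish outside $\{2,\dots,L-1\}$ and satisfy (3.1) at every $j$. It depends only on $S_1,\dots,S_L$ at nonnegative arguments. The zero sequence shows that $Y_L\ge1$.

**Lemma 4:**

For every $\varepsilon>0$, $\;P\{Y_L\ge4^{(1-\varepsilon)L}\}\to1$ as $L\to\infty$.

**Proof:**

Solutions in adjacent blocks can be added, so $\log Y_L$ is a nonnegative stationary superadditive process. By the ergodic theorem of Kingman (1973) and the independence of the walks, $L^{-1}\log Y_L$ converges almost surely to a constant $\lambda\in[0,\infty]$. We must show that $\lambda\ge\log4$.

Parts I and II give two moments for a family of positive solutions with negative or zero end values. Part III repairs their ends.

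**[I]** Let $\Gamma$ be a large integer, fixed below, and let $\ell\to\infty$ through the integers. Call $(d_0,\dots,d_{m+1})$ an *arch* if

- $-\ell^2<d_0\le0$ and $\Gamma\ell^2\le d_1<(\Gamma+1)\ell^2$;
- $d_1,\dots,d_m\ge1$ and $d_{m+1}\le0$, with $\ell/2\le m\le2\ell$;
- all increments are at most $2\Gamma\ell^2$ in absolute value, and $\sum_{j=1}^m25^{-d_j}\le1$.

An arch is *realized* if (3.1) holds for $1\le j\le m$. Let $X$ be the sum of $4^{-m}$ over the realized arches. Then

$$EX=\sum_{\text{arches}}\prod_{j=1}^mw_{d_j}((Ad)_j).$$

Consider the chain that draws $(Ad)_j$, and hence $d_{j+1}$, from the law $w_{d_j}/\kappa_{d_j}$. We claim that from each of the $\ell^4$ initial pairs it traces an arch with probability at least $c$. On arches, $\prod\kappa_{d_j}$ is bounded above and below by (3.2). So the claim gives $EX\ge c\ell^4$.

Put $\alpha=\pi/\ell$. Tilt the step law, which is proportional to $n^{d_j}e^{-n/4}$, to the law proportional to $n^{d_j}e^{-n/(2+2\cos\alpha)}$. Stop at time $2\ell$ or on leaving $[1,\Gamma\ell^3]$. By Poisson summation, the tilted chain satisfies

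$$d_{j+1}=2d_j\cos\alpha-d_{j-1}+\xi_j+O(1),$$

where the $\xi_j$ are martingale differences of conditional variance $O(d_j)$. Each step has relative entropy $O(\ell^{-4}d_j)$, so the total relative entropy is $O(\Gamma)$.

Solving the linear recursion gives

$$d_{j+1}-d_j=\Gamma\ell^2\cos j\alpha+\sum_{i=1}^j\frac{\cos((j-i+\frac12)\alpha)}{\cos(\alpha/2)}\,\xi_i+O(\ell^2+\Gamma\ell).$$

The stopped martingales $\sum\xi_i\cos i\alpha$ and $\sum\xi_i\sin i\alpha$ have variance $O(\Gamma\ell^4)$. Fix $\Gamma$ large. By Doob's inequality, with probability at least $1/2$, every increment is within $\Gamma\ell^2/100$ of $\Gamma\ell^2\cos j\alpha$.

Such a path first becomes nonpositive between times $0.9\ell$ and $1.1\ell$. It is strictly monotone near both ends and of order $\ell^3$ in between. It is therefore an arch.

An event of tilted probability at least $1/2$ has original probability at least $\exp(-2(\mathcal H+\log2))$, where $\mathcal H$ is the relative entropy. This proves the claim.

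**[II]** Let $d$ and $d'$ be arches, and put $\Delta=d-d'$. At a site where both are positive, the independence of the increments of $S_j$ shows that both equations hold with probability

$$16\,w_{\min(d_j,d_j')}\big(\min\{(Ad)_j,(Ad')_j\}\big)\;w_{\Delta_j}((A\Delta)_j).$$

The minimum and the difference determine the pair $((Ad)_j,(Ad')_j)$. So the two paths can be generated together, as follows. At each step, draw the minimum from its normalized law. Independently, advance $(\Delta_{j-1},\Delta_j)$ by $T$. When one path ends, let the other continue alone.

The contribution of a pair of arches to $EX^2$ is its probability under this scheme, times $\prod(1+V(\Delta_j))$, times a bounded product of factors $\kappa$. While both arches last, their difference stays in $\mathcal R$ with $R=4\Gamma\ell^2$. Each initial difference arises from at most $\ell^4$ choices of initial pairs. Lemma 3 now gives

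$$EX^2\le C\Big(\ell^8+\ell^4\sum_{x,y}u_{2\ell}(x,y)\Big)\le C\ell^8 .$$

**[III]** Condition on a given arch being realized. Let $d^{(0)}$ equal $d$ on $\{1,\dots,m\}$ and zero elsewhere, and iterate

$$d_j^{(i+1)}=S_j((Ad^{(i)})_j),\qquad j\in\mathbb Z.$$

The conditioning involves $S_j$ only up to the argument $(Ad)_j$ for $1\le j\le m$, and up to the argument 0 for other $j$. The first iteration goes beyond these arguments only at the sites $0,1,m,m+1$, by a total of $O(\ell^2)$.

It follows that the iterates increase, and that their increments are the generations of a branching random walk. The first generation is Poisson, with mean $O(\ell^2)$. A particle at $j$ has independent Poisson numbers of children at $j-1$, $j$, $j+1$, with means $\frac14,\frac12,\frac14$.

This walk is critical, so it dies out. The descendants of one particle reach distance $r$ with probability $O(r^{-2})$ (Lalley and Shao 2015).

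Fix a small $\delta>0$ and put $r=\lceil\delta\ell\rceil$. Call the arch *good* if it is realized and all particles stay at distance less than $r$ from the set of four sites. Given that it is realized, it is good with probability at least $e^{-C/\delta^2}$. For a good arch, the final iterate $\bar d$ solves (3.1) everywhere, vanishes outside $[1-r,m+r]$, and equals $d$ on $[r+1,m-r]$.

Let $X'\le X$ be the sum of $4^{-m}$ over good arches. By parts I and II and the Paley–Zygmund inequality, $X'\ge c_\delta\ell^4$ with probability at least $c_\delta>0$. On that event, some $m\in[\ell/2,2\ell]$ has at least $4^m$ good arches.

Given $m$ and $\bar d$, the arch is determined by its first and last $r+1$ entries. At a given location, the expected number of possible such strings that solve their interior equations is at most $C\ell^65^r$. This is because the first two entries are $O(\ell^3)$, and $4\kappa_y<5$ for $y\ge1$. With probability tending to one, every location in $[0,2\ell+1]$ therefore has at most $6^r$ strings.

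Thus, with probability at least $c_\delta-o(1)$, some block $[-r,m+r+1]$ with $m\ge\ell/2$ has at least $4^m36^{-r}$ solutions of the kind counted by $Y$. The left end of the block is not random. So the almost sure convergence to $\lambda$ gives

$$\lambda\ge\frac{\log4-2\delta\log36}{1+4\delta}.$$

Let $\delta\to0$. ∎

Let $\pi_L$ be the probability that no nonzero $d\le0$ supported in $\{1,\dots,L\}$ satisfies $S_j((Ad)_j)\le d_j$ for all $1\le j\le L$.

**Lemma 5:**

$\pi_L\le4^{-L+o(L)}$.

**Proof:**

By reflection, $\pi_L$ is also the probability that no nonzero $d\ge0$ supported in the block satisfies $S_j((Ad)_j)\ge d_j$ on the block. Call a nonnegative sequence that is supported in the block and satisfies these inequalities a subsolution.

Suppose that a given $d\ge0$ satisfies them with equality. The increments of the $S_j$ beyond $(Ad)_j$ are independent of this event. So, with conditional probability $\pi_L$, no other subsolution lies above $d$.

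At most one solution has this property, because the coordinatewise maximum of two solutions is a subsolution. Hence $\pi_L\,EY_L\le1$, and Lemma 4 completes the proof. ∎

## 4. ASYMPTOTIC NUMBER OF LOCALLY OPTIMAL SAMPLE K-MEANS PARTITIONS

We now select one partition of the sample near which the Poisson system applies. The selection is the usual least-fixed-point argument for monotone systems.

Say that a partition is of *type 0* if $t_j<x_{(a_j+1)}$ at every cut. Say that it is of *type 1* if WSS is not lowered by raising any one cut by one. A global minimizer of WSS is of both types. For $\iota=0,1$, let $a^\iota$ minimize $\sum a_j$ among the partitions of type $\iota$.

The condition of either type at a cut is preserved when other cuts are lowered. For type 0, this holds because lowering a cut lowers both adjacent means. For type 1, it follows from the standard inequality

$$Q(a,b)+Q(a',b')\le Q(a,b')+Q(a',b)\qquad(a\le a'\le b\le b'),$$

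where $Q(a,b)$ is the sum of squares of $x_{(a+1)},\dots,x_{(b)}$ about their mean (Wu 1991).

Suppose that $x_{(a_j)}>t_j$ at some cut of $a^0$. Then cluster $j$ has at least two points, and lowering that cut preserves type 0. This contradicts minimality, so $a^0$ is stationary.

Similarly, if lowering a cut improved $a^1$, the result would still be of type 1. So no move of a cut by one improves $a^1$. Any partition with this property is stationary, and it is transfer-optimal on the event of Lemma 1.

Lemma 6 shows that the observations just to the right of the cuts of $a^\iota$ behave like Poisson walks. Put $S_j^\iota(n)=S_j(n+\iota)-S_j(\iota)$.

**Lemma 6:**

Fix $\ell$ and $\varepsilon>0$. Let $E$ be an event for $\ell$ Poisson walks that is determined by finitely many of their values at nonnegative arguments, truncated at a fixed level. Divide the cuts of $a^\iota$ into consecutive groups of $\ell$. If $W$ is large enough, then with probability tending to one, a fraction at least $P(E)-2\varepsilon$ of the groups consist of clear cuts whose walks $S_j^\iota$ satisfy $E$.

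**Proof:**

Form blocks of $m$ groups, each of length $L=m\ell$. The fewer than $L$ cuts left over are ignored. By Lemma 5, we can choose $m$ so that $4^L\pi_L<e^{\varepsilon^2m/2}$.

Call a block *low* if both of the following hold:

- $S_j(\iota)=0$ throughout the block;
- no nonzero $d$ supported in the block, with $-W\le d\le0$, satisfies $S_j^\iota((Ad)_j)\le d_j$ throughout it.

Every block of clear cuts of $a^\iota$ is low. The first condition follows from (2.1). If the second failed, then $a^\iota+d$ would be of type $\iota$, by (2.1) inside the block and by monotonicity outside it. This would contradict minimality.

For independent Poisson walks, being low depends only on the $S_j^\iota$ at nonpositive arguments. It is therefore independent of the occurrences of $E$. For large $W$ its probability is less than $4^{-L}e^{\varepsilon^2m/2}$. For large $W$ the marks also determine whether a block is low and, if it is, which of its groups satisfy $E$.

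Let $U$ count the groups in a block that are clear and satisfy $E$. Apply Hoeffding's lemma to the $m$ independent indicators under $\mu$, and use $\mu_N\to\mu$. For independent marks of law $\mu_N$ this gives

$$\mathbb E\Big[1\{\text{the block is low or contains }*\}\;e^{\varepsilon(m(P(E)-\varepsilon)-U)}\Big]\le4^{-L}e^{-3\varepsilon^2m/8}+o(1).$$

Multiply over the blocks and apply Lemma 2. Consider the balanced stationary partitions in which every clear block is low but the average of $U/m$ is less than $P(E)-\varepsilon$. Their expected number is at most $e^{-ck}$. With probability tending to one there is no such partition, so $a^\iota$ is not one. ∎

**Theorem 1:**

Let $f$ be a positive Lipschitz density on $[0,1]$. If $k/\log N\to\infty$ and $k=o([N/\log N]^{1/3})$, then the number of stationary $k$-partitions of a sample of size $N$ satisfies

$$k^{-1}\log Z_N=\log4+o_p(1).$$

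**Proof:**

Lemmas 1 and 2 and Markov's inequality give the upper bound.

For the lower bound, fix $\varepsilon>0$. By Lemma 4 we can choose $\ell$, and then $W_0$, so that the following event $E$ has probability greater than $1-\varepsilon$: at least $4^{(1-\varepsilon)\ell}$ of the solutions counted by $Y_\ell$ are bounded by $W_0$.

Apply Lemma 6 to $a^0$, with $W\ge W_0$. With probability tending to one, at least $(1-3\varepsilon)k/\ell-O(1)$ groups are clear and satisfy $E$. Choose one of these solutions in each such group, and put $d=0$ elsewhere.

Each chosen solution vanishes at both ends of its group, so the choices do not interact. Inside these groups, $a^0+d$ is stationary by (2.1). At every other cut, both adjacent clusters are unchanged. Distinct choices give distinct partitions, so

$$Z_N\ge4^{(1-\varepsilon)(1-3\varepsilon)k-O(1)} .$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

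Call a cut *improvable* if moving one observation across it lowers WSS.

**Theorem 2:**

Assume the conditions of Theorem 1, and fix $\varepsilon>0$. There is a constant $c>0$ such that the following hold with probability tending to one.

(a) In all but a proportion $e^{-ck}$ of the stationary partitions, the fraction of improvable cuts is within $\varepsilon$ of $1-e^{-1/2}$.

(b) The number of transfer-optimal partitions satisfies $1.003^k\le Z_N^*\le(4e^{-1/2}+\varepsilon)^k$.

**Proof:**

By (2.1), a clear cut fails to be improvable exactly when $S_j(1)=S_j(-1)=0$. This has $\mu$-probability $e^{-1/2}$.

Under $\mu_N^{\otimes(k-1)}$, it is exponentially unlikely that the frequency of this pattern, or that of $*$, deviates from its limit by more than $\varepsilon/2$. By Lemmas 1 and 2, with probability tending to one, at most $4^ke^{-2ck}$ stationary partitions have such a deviation. Dividing by $Z_N$ and using Theorem 1 proves (a).

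In a transfer-optimal partition, every mark either contains $*$ or has $S_j(\pm1)=0$. Such marks have $\mu_N$-probability $e^{-1/2}+o(1)$. Lemma 2 gives the upper bound in (b).

For the lower bound, apply Lemma 6 to $a^1$ with $\ell=3$ and

$$E=\{S_1^1(2)=S_3^1(2)=0,\ \ S_2^1(2)=S_2^1(4)=2\},\qquad P(E)=e^{-2}/8 .$$

In each clear group satisfying $E$, choose either $d=(0,0,0)$ or $d=(0,2,0)$. The second choice has $Ad=(2,4,2)$. By (2.1), no move of a cut by one improves the resulting partition. It is therefore stationary, and it is transfer-optimal by Lemma 1(iv). Hence

$$Z_N^*\ge2^{(e^{-2}/24-o_p(1))k},$$

and $2^{e^{-2}/24}>1.003$. ∎

## 5. DISCUSSION

Under (1.1), sampling creates exponentially many local optima even for densities, such as the uniform, that have a single population optimum. The exponential rate for Lloyd's algorithm does not fall as the number of observations per cluster grows.

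Theorem 2 compares the two classical algorithms under the same conditions. In a typical Lloyd fixed point, about 39 percent of the cuts can be improved by a single transfer. At most a fraction $e^{-k/2+o_p(k)}$ of the fixed points are transfer-optimal. Here "typical" refers to the uniform distribution on fixed points, and not to the output from a particular starting rule.

The exact rate for $Z_N^*$ is not proved here. We conjecture that the upper bound $4e^{-1/2}$ is sharp. In the corresponding second moment, $\kappa_0$ is replaced by $e^{1/2}\kappa_0$, which is too large for the estimates of Lemma 3.

The assumption $k/\log N\to\infty$ is used to absorb the factor $N^3$ in Lemma 2. The upper restriction on $k$ ensures that every stationary partition is balanced. We do not know whether Theorem 1 holds whenever $k\to\infty$ and $k=o(N)$.

In several dimensions, both the ordering of the cuts and the monotonicity used in Section 4 are lost, and the growth rate remains open.
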